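\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{charter}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\prop}{\mathsf{PROP}}

\title{When the first pile gets an extra card:\\
a short proof for autonomous bundle choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items are to be shared among $n$ agents who have additive valuations, with item
values in $[0,1]$, and who arrive in a known order. Each agent is shown a partition of the
remaining items and leaves with a part she likes best. Gupta, Jain, Seetharaman and Zehavi
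proved that if every agent $i$ has proportional share $\prop_i\ge 2\lceil\log_2 i\rceil+2$,
then the partitions can be chosen so that she obtains at least
$\prop_i-2\lceil\log_2 i\rceil-1$.

We give a short proof of this theorem from a single rule: deal a list into piles like a deck
of cards, starting with one extra card for the first pile. The proof consists of one pairing
argument and one averaging argument. It needs only $\prop_i>2\ln i$ for all $i$, and it
guarantees $\prop_i-2\ln i$ in polynomial time. A separate, finer count replaces $2\ln i$ by
$\lceil\log_2\frac{n}{n-i+1}\rceil$ in both places. When $n$ is a power of two, the resulting
worst-case loss of $\log_2 n$ is optimal among algorithms that always present a unique best
part.
\end{abstract}

\section{Introduction}

Proportionality asks that each of $n$ agents receive a $1/n$ fraction of her value for all
the items. With indivisible items, an authority that hands out the bundles can meet this
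demand up to the value of one item. Gupta, Jain, Seetharaman and Zehavi~\cite{GJSZ26} asked how
close it can come if it only forms the bundles and the agents do the choosing.

An instance has agents $[n]=\{1,\dots,n\}$, items $[m]$, and known additive valuations $v_i$
with $0\le v_i(g)\le 1$ for each item $g$. The \emph{proportional share} of agent $i$ is
$\prop_i=v_i([m])/n$. We work in the dynamic model of~\cite{GJSZ26}, writing $r_i=n-i+1$ for
the number of agents from $i$ onwards.
\begin{quote}
The agents arrive in the known order $1,\dots,n$. The algorithm shows agent $i$ a partition of
all the remaining items into $r_i$ parts. She leaves with a part of maximum value to her, and
the algorithm has no say in how she breaks ties.
\end{quote}
The difficulty lies in the ties: an agent who is indifferent between two parts may take the one
on which a later agent depends.

\subsection{Our contribution}

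The main result of~\cite{GJSZ26} is that a logarithmic loss suffices when no share is too
small. Throughout, $\log$ has base two.

\begin{theorem}[{\cite[Theorem 1.4]{GJSZ26}}]\label{thm:gjsz}
Suppose that $\prop_i\ge 2\lceil\log i\rceil+2$ for all $i$. Then a polynomial-time algorithm
ensures that every agent $i$ picks a part worth at least $\prop_i-2\lceil\log i\rceil-1$ to
her.
\end{theorem}

\subsubsection*{A short proof}

We prove the following statement from scratch. Since $\ln i\le\lceil\log i\rceil$, it has a
weaker hypothesis and a stronger conclusion than Theorem~\ref{thm:gjsz}.

\begin{theorem}\label{thm:main}
Suppose that $\prop_i>2\ln i$ for all $i$. Then Algorithm~\ref{alg:deal}, which runs in
polynomial time, ensures that every agent $i$ picks a part worth at least $\prop_i-2\ln i$ to
her.
\end{theorem}

The original proof starts from a Round-Robin partition and repairs its ties as the agents
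arrive. It works in stages, each serving half of the remaining agents at the expense of the
other half. Depending on her values and her position, an agent receives a donated item, is
shown a temporary partition with swapped items, or collects the leftover donations. One must
then check that the Round-Robin structure survives a stage, and bound the stage of each agent.

We use a picking sequence that leaves nothing to repair, so there are no stages, donations,
swaps or cases. Each agent gets one extra turn ahead of all later agents, which breaks her
ties. Serving agent $j$ in this way costs each later agent at most $2/r_j$, and these costs add
up to a harmonic sum. The whole proof is Lemmas~\ref{lem:choice} and~\ref{lem:value}.

\subsubsection*{Sharper guarantees from the same algorithm}

The remaining results are not needed for Theorem~\ref{thm:gjsz}. Let
$\ell_i=\lceil\log(n/r_i)\rceil$. As $i\,r_i-n=(i-1)(n-i)\ge0$, we have
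\begin{equation}\label{eq:ratio}
n/r_i\le i,
\end{equation}
and so $\ell_i\le\lceil\log i\rceil$.

\begin{theorem}\label{thm:sharp}
Under Algorithm~\ref{alg:deal}, every agent $i$ picks a part worth at least $\prop_i-\ell_i$ to
her, provided that one of the following holds:
\begin{enumerate}
\item[(a)] $\prop_i>\ell_i$ for all $i$;
\item[(b)] every agent has positive value for every item;
\item[(c)] $\prop_1\ge\prop_2\ge\dots\ge\prop_n$.
\end{enumerate}
\end{theorem}

Part~(a) implies Corollary~1.5 of~\cite{GJSZ26} (see Remark~\ref{rem:stages}). Part~(b) implies
their Theorem~1.3, which has loss $\lceil\log n\rceil$ for positive valuations. Part~(c)
implies their Theorem~1.8, which has loss $2\lceil\log i\rceil+2$ when the algorithm may choose
the arrival order.

\subsubsection*{A limit on avoiding ties}

Both the original proof and ours work by giving each agent a unique best part. This approach
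must lose $\log n$.

\begin{proposition}\label{prop:lower}
Let $n$ be a power of two, let $h>\log n$ be an integer, and let there be $hn$ items, each
worth $1$ to everyone. If every agent is shown a partition in which she has a unique best part,
then agent $n$ obtains at most $\prop_n-\log n$.
\end{proposition}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} defines the dealing rule and Section~\ref{sec:related} discusses
earlier work. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and with it
Theorem~\ref{thm:gjsz}. Sections~\ref{sec:sharp} and~\ref{sec:lower} prove
Theorem~\ref{thm:sharp} and Proposition~\ref{prop:lower}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Dealing]
To \emph{deal} a list into $r$ piles, put its first entry on pile $1$, and then put the other
entries, in order, on piles $1,2,\dots,r,1,2,\dots,r,\dots$ until none is left. If the list is
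short, some piles stay empty.
\end{definition}

Deal an increasing list of numbers. Let $A=\{a_0<a_1<\cdots\}$ be the first pile and
$B=\{b_1<b_2<\cdots\}$ any other pile. Then $A\cup B$ is an initial segment of the pattern
\begin{equation}\label{eq:pattern}
a_0<a_1<b_1<a_2<b_2<a_3<\cdots.
\end{equation}
Both lemmas of Section~\ref{sec:main} are read off from this pattern.

\section{Related work}\label{sec:related}

The model and Theorem~\ref{thm:gjsz} are due to Gupta et al.~\cite{GJSZ26}, and theirs is the
only earlier proof we know of. We take from them the plan of making the intended part the
unique best one by means of an extra item and rebundling. Ordering the agents by their shares,
as in Theorem~\ref{thm:sharp}(c), appears in their treatment of bounded indifference. They also
show that a partition whose parts must all be good for all agents may have to lose
$\Omega(\sqrt n)$, and they study three restricted classes of valuations. We do not revisit
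those results.

Two standard facts about picking sequences enter our proof, and we reprove both. The first is
that an agent likes her own pick at least as much as any later pick. This underlies the usual
pairing argument for Round-Robin; see Caragiannis et al.~\cite{CKM19}. The second is that a
pick at turn $p$ is worth at least the picker's $p$-th best item. This underlies the reduction
to identical rankings of Bouveret and Lema\^{\i}tre~\cite{BL16}. What we add is the sequence
obtained by repeated dealing, and the use of the same rule to form the partitions.

Harmonic numbers also govern the maximin-share guarantees that can be obtained from rankings
alone, as shown by Amanatidis, Birmpas and Markakis~\cite{ABM16} and Halpern and
Shah~\cite{HS21}. There the loss is multiplicative and the bundles are assigned. In markets
with money, Cohen-Addad et al.~\cite{CEFF16} counter adversarial tie-breaking by changing
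prices between arrivals.

\section{When no proportional share is too small}\label{sec:main}

This section proves Theorem~\ref{thm:main}.

\paragraph{Algorithm overview.}
We first share out $m$ \emph{turns} by dealing: each agent takes the first pile, and the other
piles are merged and dealt again. We then list the items by simulating these turns. When an
agent arrives, we show her a deal of what is left of the list.

\begin{algorithm}[ht]
\caption{Repeated dealing}\label{alg:deal}
\DontPrintSemicolon
\tcp{Phase 1: deal the turns}
$T_1\gets\{1,\dots,m\}$\;
\For{$i\gets1$ \KwTo $n$}{
  Deal $T_i$, in increasing order, into $r_i$ piles\;
  Give agent $i$ the turns in the first pile $A_i$, and set $T_{i+1}\gets T_i\setminus A_i$\;
}
\tcp{Phase 2: list the items}
\For{$p\gets1$ \KwTo $m$}{
  $g_p\gets$ a best item outside $\{g_1,\dots,g_{p-1}\}$ for the owner of turn $p$\;
}
\tcp{Phase 3: deal the items}
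\For{$i\gets1$ \KwTo $n$}{
  Deal the remaining items, in the order $g_1,\dots,g_m$, into $r_i$ piles\;
  Let agent $i$ choose a pile and leave with it\;
}
\end{algorithm}

Since $r_n=1$, every turn has an owner. For example, with $n=4$ and $m=16$ the owners are
\[
1,1,2,2,\quad 3,1,3,2,\quad 4,1,3,2,\quad 4,1,3,2.
\]
The algorithm performs $2n$ deals and $m$ searches for a best item, so it runs in polynomial
time. The part intended for agent $i$ is $M[i]=\{g_p:p\in A_i\}$.

\paragraph{Analysis of the guarantee.}
We show that agent $i$ picks $M[i]$ if it has any value to her, and then we bound that value.

\begin{lemma}\label{lem:choice}
If each agent $j<i$ has picked $M[j]$, and $v_i(M[i])>0$, then $M[i]$ is the unique best part
shown to agent $i$.
\end{lemma}

\begin{proof}
The remaining items are the $g_p$ with $p\in T_i$. So the piles shown to agent $i$ are those of
the deal of $T_i$, with $g_p$ in place of $p$, and the first of them is $M[i]$. By Phase~2,
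$v_i(g_p)\ge v_i(g_{p'})$ whenever $p\in A_i$ and $p<p'$. In the notation
of~\eqref{eq:pattern}, $g_{a_0}$ is therefore a best item of $M[i]$, so its value is positive.
Moreover, for any other pile,
\[
\sum_{k\ge1}v_i(g_{b_k})\;\le\;\sum_{k\ge1}v_i(g_{a_k})
\;=\;v_i(M[i])-v_i(g_{a_0})\;<\;v_i(M[i]).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:value}
For every agent $i$, we have $v_i(M[i])\ge\prop_i-2\ln i$.
\end{lemma}

\begin{proof}
Fix $i$, and let $w(1)\ge\dots\ge w(m)$ be her item values in sorted order. Regard $w(p)$ as
the weight of turn $p$. Only $p-1$ items are listed before turn $p$, so $v_i(g_p)\ge w(p)$ for
$p\in A_i$. Hence
\begin{equation}\label{eq:weight}
v_i(M[i])\ge w(A_i).
\end{equation}

Let $\mu_j=w(T_j)/r_j$ be the average weight of a pile in the deal of $T_j$, so that
$\mu_1=\prop_i$. Let $B$ be a pile of that deal other than $A_j$. By~\eqref{eq:pattern}, we
have $w(a_k)\ge w(b_k)\ge w(a_{k+1})$ for $k\ge1$, where missing entries weigh $0$. Summing
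over $k$ and using $w(a_0)+w(a_1)\le2$ gives
\[
w(A_j)\;\ge\;w(B)\;\ge\;w(A_j)-2.
\]
The first inequality shows that $w(A_j)\ge\mu_j$. For $j<n$, the piles $B$ split $T_{j+1}$ into
$r_{j+1}$ sets, so their average weight is $\mu_{j+1}$. The second inequality thus shows that
$w(A_j)\le\mu_{j+1}+2$, whence
\[
r_j\mu_j\;=\;w(A_j)+(r_j-1)\mu_{j+1}\;\le\;r_j\mu_{j+1}+2.
\]
That is, $\mu_{j+1}\ge\mu_j-2/r_j$. Using~\eqref{eq:ratio} in the last step, we conclude that
\[
w(A_i)\;\ge\;\mu_i\;\ge\;\prop_i-\sum_{r=r_i+1}^{n}\frac2r
\;\ge\;\prop_i-2\ln\frac{n}{r_i}\;\ge\;\prop_i-2\ln i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:value} and the hypothesis, $v_i(M[i])\ge\prop_i-2\ln i>0$ for all $i$. By
Lemma~\ref{lem:choice} and induction on $i$, every agent $i$ picks $M[i]$.
\end{proof}

\section{Strengthening the guarantee}\label{sec:sharp}

To prove Theorem~\ref{thm:sharp}, we replace the averaging by tracking the position of a turn
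from one deal to the next.

\begin{lemma}\label{lem:sharp}
For every agent $i$, we have $v_i(M[i])\ge\prop_i-\ell_i$.
\end{lemma}

\begin{proof}
Run Phase~1 on the infinite list $1,2,3,\dots$; the turns up to $m$ keep their owners. Write
each $T_j$, row by row, in a table of width $r_j$.

Let $j<n$ and $r=r_j$. If $A_j=\{a_0<a_1<\cdots\}$, then the list $T_j$ reads
\[
a_0,\ a_1,\ (\text{row $1$ of }T_{j+1}),\ a_2,\ (\text{row $2$ of }T_{j+1}),\ a_3,\ \dots
\]
So the entry in row $q$ and column $c$ of $T_{j+1}$ has position
$(q-1)(r-1)+c+(q+1)=(q-1)r+c+2$ in $T_j$. Thus, when the width grows by one, an entry moves two
columns to the right, except that the last entry of a row moves to the start of the next row.

An entry that starts a row at width $\rho$ is therefore in column $2s+1$ of the same row at
width $\rho+s$, for $0\le s<\rho$, and it starts the next row at width $2\rho$. Following the
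first entry $x_q$ of row $q$ of $T_i$ from width $r_i$ to width $n$, we find it in row
$q+\lfloor\log(n/r_i)\rfloor$ of $T_1$. If $n/r_i$ is a power of two, it starts that row. Hence
\begin{equation}\label{eq:position}
x_q\le(q-1+\ell_i)\,n+1,\qquad\text{with equality if $n/r_i$ is a power of two.}
\end{equation}

The turns of agent $i$ have positions $1,\,2,\,r_i+2,\,2r_i+2,\dots$ in $T_i$, while $x_q$ has
position $(q-1)r_i+1$. So her $q$-th turn is at most $x_q$. Take $w$ as in
Lemma~\ref{lem:value}, with $w(p)=0$ for $p>m$. By~\eqref{eq:position}, her $q$-th turn weighs
at least as much as each of the $n$ entries in row $q+\ell_i$ of $T_1$. Summing over $q\ge1$
and using~\eqref{eq:weight},
\[
v_i(M[i])\;\ge\;w(A_i)\;\ge\;\frac1n\sum_{p>\ell_in}w(p)\;\ge\;\prop_i-\ell_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemmas~\ref{lem:choice} and~\ref{lem:sharp} and induction, agent $i$ picks $M[i]$ and meets
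her guarantee whenever $\prop_j>\ell_j$ for all $j\le i$. This proves~(a).

Under~(c), the agents with $\prop_i>\ell_i$ form a prefix of the order, because $\ell_i$ is
non-decreasing in $i$. They meet their guarantees as above. For every other agent,
$\prop_i-\ell_i\le0$ and any part will do.

Under~(b), we have $v_i(M[i])>0$ as long as $T_i\ne\emptyset$, so by Lemma~\ref{lem:choice} the
agents pick their intended parts until the items run out. Each later agent receives
$\emptyset$, which is also her intended part. Lemma~\ref{lem:sharp} now gives the bound.
\end{proof}

\begin{remark}[Comparison with the stage bound]\label{rem:stages}
Corollary~1.5 of~\cite{GJSZ26} assumes $\prop_i\ge2g(i)$ for all $i$ and guarantees
$\prop_i-2g(i)+1$, where $g(i)\ge1$ is the stage in which their algorithm serves agent $i$.
Stage $k$ begins with $\lceil n/2^{k-1}\rceil$ agents and serves the first half of them,
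rounded down, or the only one. An agent $i$ served in stage $k$ thus has $r_i\ge n/2^k$. So
$\ell_i\le g(i)\le2g(i)-1$, and Theorem~\ref{thm:sharp}(a) implies that corollary.
\end{remark}

\section{Impossibility of a smaller loss without ties}\label{sec:lower}

When all items are alike, dealing gives away as few of them as a unique best part allows.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose that an agent faces $y$ items in $r\ge2$ parts, takes the unique largest part, and
leaves $y'$ items. Then $y\ge1$, and every other part has at most $y-y'-1$ items. So
$y'\le(r-1)(y-y'-1)$, that is,
\[
y'\le\left\lfloor\frac{(y-1)(r-1)}{r}\right\rfloor .
\]
The right-hand side is non-decreasing in $y$. It is also the number of entries outside the
first pile when $y$ entries are dealt into $r$ piles. By induction, at most $|T_i|$ items
remain when agent $i$ arrives, where $T_i$ comes from Phase~1 with $m=hn$. By the equality case
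of~\eqref{eq:position}, the $q$-th entry of $T_n$ is $(q-1+\log n)\,n+1$, as long as this is at
most $hn$. Hence $|T_n|=h-\log n=\prop_n-\log n$.
\end{proof}

\section{Directions for future work}

\begin{description}
\item[\it Constant loss.] Gupta et al.\ ask whether a loss of $\mathcal O(1)$ is possible. By
Proposition~\ref{prop:lower}, an algorithm achieving it would sometimes have to present a tie
and cope with every way of breaking it.
\item[\it Small shares in a fixed order.] We use the lower bound on the shares only to exclude
an agent who values all the remaining items at zero. We do not know whether a logarithmic loss
can be guaranteed for every arrival order when such agents occur.
\end{description}

\begin{thebibliography}{CKM$^+$19}

\bibitem[ABM16]{ABM16}
G.~Amanatidis, G.~Birmpas, and E.~Markakis.
On truthful mechanisms for maximin share allocations.
In \emph{Proceedings of IJCAI}, 2016. arXiv:1605.04026.

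\bibitem[BL16]{BL16}
S.~Bouveret and M.~Lema\^{\i}tre.
Characterizing conflicts in fair division of indivisible goods using a scale of criteria.
\emph{Autonomous Agents and Multi-Agent Systems}, 30(2):259--290, 2016.

\bibitem[CEFF16]{CEFF16}
V.~Cohen-Addad, A.~Eden, M.~Feldman, and A.~Fiat.
The invisible hand of dynamic market pricing.
In \emph{Proceedings of EC}, 2016. arXiv:1511.05646.

\bibitem[CKM$^+$19]{CKM19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3):12:1--12:32, 2019.

\bibitem[GJSZ26]{GJSZ26}
S.~Gupta, P.~Jain, S.~Seetharaman, and M.~Zehavi.
When agents choose bundles autonomously: guarantees beyond discrepancy.
arXiv:2602.11330, 2026.

\bibitem[HS21]{HS21}
D.~Halpern and N.~Shah.
Fair and efficient resource allocation with partial information.
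In \emph{Proceedings of IJCAI}, 2021. arXiv:2105.10064.

\end{thebibliography}
\end{document}
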